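# Trading off Mistakes and Don't-Know Predictions by Restarting a Random Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in which the learner may answer "I don't know" and may make at most $k$ mistakes. Sayedi, Zadimoghaddam and Blum [SZB10] proved that linear separators of margin $\gamma$ in $\mathbb{R}^d$ can be learned in this model with $O(R^{1/k}\log R)$ don't-know answers, where $R=(1+\sqrt d/\gamma)^d$. We give a simpler proof. Our learner draws a pool of consistent hypotheses, deletes those that err, and draws again only after making a mistake. One counting argument replaces the volume estimates, the Chernoff bounds and the union bound over rounds. The same argument improves the bound to $O(R^{1/(k+1)}\min\{k,\log R\})$.

## 1 Introduction

In the mistake-bound model of Littlestone [Lit88], the learner must predict on every example. In the KWIK model of Li, Littman and Walsh [LLW08], it may answer "I don't know" ($\perp$) but must never be wrong. Sayedi, Zadimoghaddam and Blum [SZB10] studied the range between the two. Their main theorem (Theorem 7 there) says that, for every $k>0$, linear separators of margin $\gamma$ in $\mathbb{R}^d$ can be learned with $k$ mistakes and $O(R^{1/k}\log R)$ $\perp$'s, where

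$$R=\frac{(1+\gamma/\sqrt d)^d}{(\gamma/\sqrt d)^d}.$$

On $n$ examples, their algorithm succeeds with probability $1-n^{-\Omega(1)}$ and takes time polynomial in the input size and $R^{1/k}$. We keep both guarantees. The running time matters, since with time polynomial in $R$ one could simply enumerate a grid of separators.

The proof in [SZB10] follows the volume of the version space from round to round. For each example, fresh samples are used to estimate how the example splits this volume. One Chernoff bound shows that mistakes shrink the volume greatly, a second shows that $\perp$'s shrink it slightly, and a union bound covers all the rounds. We know of no later simplification. Among subsequent papers, Demaine and Zadimoghaddam [DZ13] improve the trade-off for disjunctions. Zhang and Chaudhuri [ZC16] give an optimal deterministic learner for general classes, which must compute an extension of the Littlestone dimension.

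Our learner estimates nothing. It keeps the same sample until it makes a mistake, so its $\perp$'s are bounded simply because each one uses up part of the sample. Its mistakes are bounded by a symmetry argument, which is the only probabilistic step. The resulting bound has the same form as the bound $(k+1)|H|^{1/(k+1)}$ that [SZB10] obtain for finite classes by enumeration. The one outside result we use is the polytope sampler that [SZB10] also use, and we need it only for the running time.

Several ingredients come from earlier work. Deleting wrong hypotheses and abstaining on disagreement is the enumeration algorithm of [LLW08]. Ignoring a small minority is an idea of [SZB10], as is the volume bound that we reprove in Lemma 3. Random committees of consistent hypotheses appear in [SOS92], and pools that are depleted and then redrawn are used in [SWXZ22] to save memory. Shrinking a region by ranking random points in it underlies nested sampling [Ski06] and the cutting-plane method of [DSP10]. Symmetrization with a ghost sample goes back to [VC71]. Our contribution is to combine these ideas into a proof of the trade-off.

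We first fix the model and explain the idea in an easy case. Section 2 gives the algorithm and its analysis for a general class, and Section 3 applies it to linear separators.

### 1.1 Model

Let $H$ be a class of functions from $X$ to $\{+,-\}$. An adversary picks a target $h^*\in H$. In each of $n$ rounds it presents an example $x$, the learner answers $+$, $-$ or $\perp$, and the label $h^*(x)$ is revealed. A *mistake* is an answer opposite to the label. The examples may depend on the learner's earlier answers, and the learner need not know $n$. By conditioning on its coins, we may assume that the adversary is deterministic.

The *version space* $K$ is the set of functions that agree with all the labels so far. Until Section 3, we assume only that the learner has a probability measure $\mu$ on $H$ and a number $R$ such that

$$\mu(K)\ge 1/R\quad\text{at all times.}\tag{1}$$

### 1.2 Enumeration on a Random Pool

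**Example 1** *Suppose that the examples are fixed in advance. Draw $m$ functions from $\mu$ conditioned on $K$. Predict when the remaining ones are unanimous, say $\perp$ otherwise, and delete those that err. After a mistake, start again. Each pool pays for fewer than $m$ $\perp$'s.*

*Now imagine one more random consistent function, a "ghost". When the learner makes a mistake, all $m$ members of the pool have erred. If the ghost is still consistent, it has outlasted all of them, and by symmetry this happens with probability at most $1/(m+1)$. So the probability that there are $k+1$ mistakes and the ghost survives them all is at most $(m+1)^{-(k+1)}$. By (1), however, the ghost survives any run with probability at least $1/R$. Hence $k+1$ mistakes occur with probability at most $R/(m+1)^{k+1}$.*

To lower the failure probability without adding $\perp$'s, we multiply the pool size, the voting threshold and the number of ghosts by the same number $s$.

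## 2 The KWIK Model with Restarts

The algorithm has two positive integer parameters, $m$ and $s$.

**Algorithm 1** *Learning with a Random Pool*

*Work in phases. At the start of a phase, draw a pool of $ms$ independent functions from $\mu$ conditioned on $K$, counting repetitions separately.*

*On each example, answer $+$ if fewer than $s$ members of the pool vote $-$. Failing that, answer $-$ if fewer than $s$ members vote $+$. Otherwise answer $\perp$. When the label is revealed, delete the members that voted wrongly. If the answer was a mistake, end the phase.*

By construction, **a $\perp$ deletes at least $s$ members, and a mistake leaves fewer than $s$.** The first property bounds the $\perp$'s. The second gives the following deterministic lemma.

**Lemma 1** *Fix the run up to the start of a phase, and a list of $(m+1)s$ functions. Call a set $G$ of $s$ entries of the list* good *if, when the other $ms$ entries are used as the pool, the phase ends in a mistake and every entry of $G$ is correct on all the examples of the phase. Then at most a $(2/m)^s$ fraction of the sets of $s$ entries are good.*

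**Proof:** We claim that all good sets produce the same examples and answers. Suppose that the phases of two good sets agree before some round. Then that round has the same example and label in both. In either phase, the pool's votes are those of all the entries that have not yet erred, less $s$ correct votes. So the answers are also the same, and the claim follows by induction.

At the end of this common phase, fewer than $2s$ entries have never erred: the $s$ entries of a good set, and fewer than $s$ in its pool. Every good set lies among these entries. The fraction of good sets is therefore at most

$$\binom{2s}{s}\Big/\binom{(m+1)s}{s}=\prod_{i=0}^{s-1}\frac{2s-i}{(m+1)s-i}\le\Big(\frac2m\Big)^s.\qquad\square$$

**Proposition 2** *Let $k\ge0$ be an integer and let $m=\lceil 4R^{1/(k+1)}\rceil$. With probability at least $1-2^{-s}$, Algorithm 1 makes at most $k$ mistakes and answers $\perp$ at most $(k+1)m$ times.*

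**Proof:** A phase contains at most $m$ $\perp$'s, so it suffices to bound the number $M$ of mistakes.

Draw $s$ independent ghosts from $\mu$, independently of the run. Let $E_j$ be the event that $M\ge j$ and all the ghosts are in $K$ just after the $j$th mistake, with $\Pr[E_0]=1$. Condition on $E_j$ and on the run up to that mistake. The ghosts and the next pool are then $(m+1)s$ independent draws from $\mu$ conditioned on $K$. We may therefore generate them by drawing the whole list first and then choosing $s$ entries uniformly at random to be the ghosts. The event $E_{j+1}$ occurs exactly when the chosen set is good, so Lemma 1 gives $\Pr[E_{j+1}]\le(2/m)^s\Pr[E_j]$.

On the other hand, given any run with $M>k$, the event $E_{k+1}$ has probability at least $R^{-s}$ by (1). Thus

$$R^{-s}\Pr[M>k]\ \le\ \Pr[E_{k+1}]\ \le\ (2/m)^{s(k+1)}\ \le\ (2R)^{-s},\tag{2}$$

and $\Pr[M>k]\le 2^{-s}$. $\square$

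The proof also covers an adversary that fixes no target and chooses each label after seeing the answer, subject only to (1). Draw one extra ghost $g_0$, and require it to survive too, both in $E_j$ and in the definition of a good set. Conditioned on $g_0$, the phases compared in Lemma 1 are all labeled by $g_0$, so the upper bound in (2) is unchanged. The left side becomes $R^{-s-1}\Pr[M>k]$. Increasing $s$ by $\lceil\log_2R\rceil$ restores the failure probability and leaves the bound on $\perp$'s as it was.

## 3 Learning Linear Separators with a Margin

**Setting:** The examples are unit vectors in $\mathbb{R}^d$. A vector $w$ labels $x$ positive exactly when $w\cdot x>0$. The target is a unit vector $w^*$ with $|w^*\cdot x|\ge\gamma$ for every example $x$, where $0<\gamma\le1$. We let $\mu$ be uniform on $[-1,1]^d$ and put $R=(1+\sqrt d/\gamma)^d$. Note that $R\ge2$.

**Lemma 3** *In this setting, condition (1) holds.*

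**Proof:** Let $\eta=\gamma/\sqrt d$. If $u\in(-\eta,\eta)^d$, then $|u|<\gamma$, so $(w^*+u)/(1+\eta)$ labels every example as $w^*$ does. These vectors form a cube of side $2\eta/(1+\eta)$ inside $[-1,1]^d$. Its measure is $(\eta/(1+\eta))^d=1/R$. $\square$

It remains to draw the pools quickly. Up to a set of measure zero, $K$ is a polytope with one inequality per example and $2d$ more for the cube. It has nonempty interior by Lemma 3. We use the following standard result, which is hit-and-run [LV06] applied after rounding by the ellipsoid method [GLS88]. As usual, the examples have rational coordinates and time counts arithmetic operations.

**Fact** *Given $\epsilon>0$ and rational inequalities defining a bounded polytope with nonempty interior, one can generate a point whose distribution is within total variation distance $\epsilon$ of uniform on the polytope, in time polynomial in the input size and $\log(1/\epsilon)$.*

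**Theorem 4** *For every integer $k\ge0$ and every $\delta\in(0,1)$, there is a learner for linear separators of margin $\gamma$ in $\mathbb{R}^d$ that, with probability at least $1-\delta$, makes at most $k$ mistakes and answers $\perp$ at most*

$$8\,\big(1+\min\{k,\log_2R\}\big)\,R^{1/(k+1)}$$

*times. For $k>0$ this is at most $16R^{1/k}\log_2R$. The running time is polynomial in the input size, $R^{1/(k+1)}$ and $\log(1/\delta)$.*

**Proof:** By Lemma 3, we can apply Proposition 2 with mistake budget $\ell=\min\{k,\lfloor\log_2R\rfloor\}$ and $s=\lceil\log_2(2/\delta)\rceil$. If $\ell=k$, then $m\le5R^{1/(k+1)}$. Otherwise $\ell+1>\log_2R$, and $m\le8$. In both cases $(\ell+1)m$ is within the stated bound. With exact samples, the failure probability is at most $\delta/2$.

Only the first $\ell+1$ pools matter, so the learner draws no further ones. It generates their $N=(\ell+1)ms$ members using the Fact with $\epsilon=\delta/(2N)$. Coupling each draw with an exact one shows that this adds at most $\delta/2$ to the failure probability. Apart from these $N$ draws, the learner computes at most $ms$ inner products per example. $\square$

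Taking $\delta$ to be any inverse polynomial in $n$ gives the guarantee of Theorem 7 of [SZB10], including its success probability and polynomial running time.

## 4 Conclusion

We have proved the trade-off between mistakes and don't-know predictions for linear separators from two observations. A pool can pay for only a few $\perp$'s, and fresh random hypotheses are unlikely to outlast it. No concentration inequality is needed. The learner also samples less: with $\delta=1/n$ it draws $O(kR^{1/(k+1)}\log n)$ points in the entire run, where the algorithm of [SZB10] draws $\Theta(R^{1/k}\log n)$ points for each example.

## References

[DSP10] F. Dabbene, P. S. Shcherbakov, and B. T. Polyak. A randomized cutting plane method with probabilistic geometric convergence. *SIAM J. Optim.*, 20(6), 2010.

[DZ13] E. D. Demaine and M. Zadimoghaddam. Learning disjunctions: near-optimal trade-off between mistakes and "I don't knows". In *Proceedings of SODA*, 2013.

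[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[LLW08] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: a framework for self-aware learning. In *Proceedings of ICML*, pages 568–575, 2008.

[LV06] L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.*, 35(4):985–1005, 2006.

[Ski06] J. Skilling. Nested sampling for general Bayesian computation. *Bayesian Analysis*, 1(4), 2006.

[SOS92] H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *Proceedings of COLT*, pages 287–294, 1992.

[SWXZ22] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *Proceedings of STOC*, 2022. arXiv:2204.09837.

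[SZB10] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *Advances in Neural Information Processing Systems 23*, 2010.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280, 1971.

[ZC16] C. Zhang and K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. In *Proceedings of COLT*, 2016. arXiv:1604.06162.
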